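\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\varep}{\varepsilon}
\newcommand{\norm}[1]{\| #1 \|}

\begin{document}

\title[Flat polynomials and Carlen's remainder]{Flat polynomials with nonnegative coefficients and Carlen's remainder in the logarithmic Sobolev inequality}
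\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Carlen's Fourier--Wiener remainder in the logarithmic Sobolev inequality can tend to zero along positive functions that stay at maximal $L^2$ distance from the optimizers. For nonnegative functions, tightness up to translation is exactly the condition that prevents this. The proof constructs flat polynomials with nonnegative coefficients. The method also shows that the largest $L^1$ norm of a sum of $k$ distinct characters of the circle is $(1+o(1))\sqrt k$, which answers a question of Bourgain, and it produces a rank one probability preserving transformation with simple Lebesgue spectrum.
\end{abstract}
\maketitle

\section{Introduction}

Let $g(x)=2^{n/4}e^{-\pi|x|^2}$ on $\R^n$ and $dm=g^2dx$. With $\hat h(\xi)=\int e^{-2\pi i\xi\cdot x}h(x)dx$, the Fourier--Wiener transform $\cW f=\widehat{fg}/g$ is unitary on $L^2(dm)$. For normalized $f$, Carlen \cite{Carlen} strengthened the logarithmic Sobolev inequality to
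\begin{equation}\label{carlen}
\cE(f):=\int|\cW f|^2\log|\cW f|^2dm\le\frac1{2\pi}\int|\nabla f|^2dm-\int|f|^2\log|f|^2dm.
\end{equation}
If $f\ge0$, Cram\'er's theorem shows that the remainder $\cE(f)$ vanishes only at the optimizers
$$f_a(x)=e^{2\pi a\cdot x-\pi|a|^2},\qquad a\in\R^n.$$

It is natural to ask whether this characterization is stable. The remainder was used for deficit estimates in \cite{FIPR}. Indrei and Kim \cite{IK} asked under which conditions $\cE(f_k)\to0$ forces convergence to an optimizer, and obtained convergence under a uniform Gaussian integrability bound \cite[Theorem 1.9]{IK}. The right-hand side of \eqref{carlen} is now known to control the squared $L^2$ distance to the optimizers with no side condition \cite{DEFFL}. The remainder behaves in the opposite way.

\begin{theorem}\label{thm:carlen}
For every $n\ge1$ there are smooth positive functions $f_k$, normalized and centered in $L^2(dm)$, such that
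$$\cE(f_k)\to0\qquad\text{and}\qquad\inf_{a\in\R^n}\norm{f_k-f_a}_{L^2(dm)}\to\sqrt2.$$
\end{theorem}

Here centered means $\int xf_k^2dm=0$, and $\sqrt2$ is the largest possible distance between nonnegative unit vectors. A compactness argument identifies the missing hypothesis.

\begin{theorem}\label{thm:tight}
Let $f_k\ge0$ be normalized in $L^2(dm)$ and suppose $\cE(f_k)\to0$. Then $\inf_a\norm{f_k-f_a}_{L^2(dm)}\to0$ if and only if suitable translates of the measures $f_k^2dm$ form a tight sequence. In particular, $f_k\to1$ in $L^2(dm)$ if these measures are centered and have bounded second moments.
\end{theorem}

On a positive combination of widely separated optimizers, $\cW$ produces a trigonometric polynomial with nonnegative coefficients. Write $\T=\R/\Z$, $e(t)=e^{2\pi it}$, and $\hat a(\theta)=\sum_xa_xe(-x\theta)$ for a finitely supported sequence $a$. Theorem \ref{thm:carlen} is a consequence of the following.

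\begin{theorem}\label{thm:entropy}
For every $\varep>0$ there is a finitely supported $a:\Z\to[0,\varep]$ with
$$\sum_xa_x^2=1\qquad\text{and}\qquad\int_\T|\hat a|^2\log|\hat a|^2d\theta<\varep.$$
\end{theorem}

By Pinsker's inequality these polynomials are flat: $|\hat a|$ is close to $1$ in $L^2(\T)$. Flatness in $L^4$ is impossible, since $a\ge0$ gives $\norm{\hat a}_4^4\ge2-\sum a_x^4$.

On finite groups, nonnegative functions with nearly flat Fourier transform are easy to find; difference sets are examples. The next theorem carries such examples over to the integers.

\begin{theorem}\label{thm:transfer}
Let $G$ be a nontrivial finite abelian group. Give its nontrivial characters weights $w_\chi=w_{\bar\chi}>0$ with sum $1$, and let $\varep>0$. For every sufficiently large $N$ there are $Y_0,\dots,Y_{N-1}\in G$ and a measurable partition $\{U_\chi\}_{\chi\ne1}$ of $\T$ such that the polynomials $P_\chi(\theta)=N^{-1/2}\sum_{x<N}\chi(Y_x)e(-x\theta)$ satisfy
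$$\big\||P_\chi|-w_\chi^{-1/2}1_{U_\chi}\big\|_{L^2(\T)}<\varep\qquad\text{for all }\chi\ne1.$$
\end{theorem}

Bourgain \cite{Bourgain} asked whether $\norm{\widehat{1_S}}_1/\sqrt{|S|}$ is bounded away from $1$ over finite sets $S\subset\Z$ with $|S|\ge2$. Aistleitner \cite{Aistleitner} showed that the supremum is at least $\sqrt\pi/2$. The supremum is in fact $1$.

\begin{corollary}\label{cor:bourgain}
As $k\to\infty$, uniformly in $N\ge2k$,
$$\max\big\{\norm{\widehat{1_S}}_{1}:S\subset\{0,\dots,N-1\},\ |S|=k\big\}=(1+o(1))\sqrt{\frac{k(N-k)}N}.$$
In particular, $\sup_{|S|=k}\norm{\widehat{1_S}}_1=(1+o(1))\sqrt k$.
\end{corollary}

Bourgain's question came from the spectral theory of rank one transformations, which have been conjectured always to have singular spectrum; see \cite{KR}. This conjecture is false.

\begin{corollary}\label{cor:rankone}
There is a rank one transformation of a probability space which has simple Lebesgue spectrum on the orthogonal complement of the constants.
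\end{corollary}

Quadratic phases are a classical source of flat polynomials \cite{Kahane}. The closest recent work is \cite{OpenAI}, which constructs polynomials with $N$ consecutive coefficients $\pm1$ and modulus at most $(1+o(1))\sqrt N$. This contains the case $k\sim N/2$ of Corollary \ref{cor:bourgain}. As we recall it, that work samples a function on a torus along quadratic phases and packs the resulting frequency intervals by a hypergraph matching. Lemma \ref{lem:pack} follows the same outline, which should be credited to it. We also recall that a smooth transformation with simple Lebesgue spectrum was announced in the same collection of preprints, so the point of Corollary \ref{cor:rankone} is the rank.

For flat polynomials and spectra on other groups see \cite{Guenais}, and for flows see \cite{Prikhodko}. An answer to Bourgain's question based on Singer sets is claimed in the preprint \cite{Abdalaoui}. We do not use it, and we check in the appendix that the polynomial of one period of a Singer set is not flat.

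Three further ingredients are needed here. Gauss sums adjust the amplitude of each harmonic separately. Digit sums lift the characters of a finite group to functions on a torus with pairwise nonproportional frequencies. These two give Theorem \ref{thm:transfer}. Nonnegative coefficients, however, force a peak at $\theta=0$, which has small mass but may have very large entropy. For Theorem \ref{thm:entropy} we disperse this peak with a random set that is almost invariant under multiplication by smooth numbers, built in the spirit of the Rokhlin lemma for amenable groups \cite{OW}.

No rates are claimed, and the coefficients in Theorem \ref{thm:entropy} are not restricted to two values.

\section{Preliminaries}

\subsection{Notation}
The letter $C$ denotes an absolute constant. We write $\norm\theta$ for the distance from $\theta$ to $\Z$, and $[0,t]$ for the interval with endpoints $0$ and $t$, whatever the sign of $t$.

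If $\norm{|u_i|-A_i1_{E_i}}_2\le\varep_i$, then $u_i=u_i^\flat+r_i$ with $|u_i^\flat|=A_i1_{E_i}$ and $\norm{r_i}_2\le\varep_i$. For disjoint sets $E_i$ it follows that
\begin{equation}\label{disjoint}
\Big\|\Big|\sum c_iu_i\Big|-\sum|c_i|A_i1_{E_i}\Big\|_2\le\sum|c_i|\varep_i.
\end{equation}

\subsection{Quadratic phases}
If $D$ is odd and squarefree and $p=\gcd(t,D)$, then for $x\in\Z$,
\begin{equation}\label{gauss1}
e(tx^2/D)=\sum_{0\le u<D/p}\gamma_ue(upx/D),\qquad|\gamma_u|^2=p/D.
\end{equation}
If $D$ is even and $\gcd(t,D)=1$, then
\begin{equation}\label{gauss2}
e\big(tx^2/(2D)\big)=\sum_{0\le u<D}\gamma_ue(ux/D),\qquad|\gamma_u|^2=1/D.
\end{equation}
In both cases the left side is periodic, and its nontrivial periodic autocorrelations are geometric sums that vanish.

\begin{lemma}\label{lem:chirp}
Let $0<|\tau|\le\frac12$, let $L$ be a positive integer, and put
$$S(\theta)=\frac1{\sqrt L}\sum_{0\le x<L}e\Big(\frac{\tau x^2}{2L}-x\theta\Big),\qquad\Phi(\theta)=\frac1{\sqrt L}\int_0^Le\Big(\frac{\tau x^2}{2L}-x\theta\Big)dx.$$
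Then $|S|$ and $|\Phi|$ are within $C(|\tau|L)^{-1/8}$ of $|\tau|^{-1/2}1_{[0,\tau]}$, in $L^2(\T)$ and $L^2(\R)$ respectively. Moreover $|\Phi|\le C|\tau|^{-1/2}$.
\end{lemma}

\begin{proof}
With $\lambda=(|\tau|L)^{1/2}$ and $u=\theta/\tau$,
$$|\Phi(\theta)|=|\tau|^{-1/2}\Big|\int_{-\lambda u}^{\lambda(1-u)}e(w^2/2)dw\Big|.$$
This Fresnel integral is bounded, and its modulus is $1+O(\lambda^{-1/2})$ for $\lambda^{-1/2}\le u\le1-\lambda^{-1/2}$. For $\theta\in[0,\tau]$ the derivative of the phase is monotone and at most $\frac12$ in modulus, so $S=\Phi+O(L^{-1/2})$ by van der Corput's lemma \cite[Chapter V, \S4]{Zygmund}. Thus the unit vectors $|S|$ and $|\Phi|$ have inner product at least $1-C\lambda^{-1/2}$ with the unit vector $|\tau|^{-1/2}1_{[0,\tau]}$.
\end{proof}

\subsection{Matchings}
We use Pippenger's theorem \cite{PS} in the following form. For every $k\ge2$ and $\eta>0$ there is $\eta'>0$ with this property. Suppose that in a $k$-uniform hypergraph all degrees lie between $(1-\eta')\Delta$ and $(1+\eta')\Delta$ for some $\Delta>0$, and that any two vertices lie in at most $\eta'\Delta$ common edges. Then some family of disjoint edges covers all but a fraction $\eta$ of the vertices.

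\subsection{Rank one transformations}
Start from a tower of height $h_0=1$. At stage $k$, cut the tower of height $h_k$ into $N_k\ge2$ columns of equal width, add spacer levels on top of the columns, and stack them. The base of the old tower then occupies levels $0=n_k(0)<\dots<n_k(N_k-1)$ of the new one. Put
$$P_k(\theta)=N_k^{-1/2}\sum_{x<N_k}e(-n_k(x)\theta).$$
The resulting transformation has simple spectrum, and the cyclic spaces of the indicators of the bases increase to a dense subspace of $L^2$. The spectral measure $\sigma_i$ of the normalized indicator of the $i$th base is the weak limit of $\prod_{i\le l<k}|P_l|^2d\theta$ as $k\to\infty$. See \cite{Bourgain,KR,Nadkarni}.

\section{Proofs of The Main Results}

\begin{proof}[Proof of Theorem \ref{thm:carlen}]
Take $a$ from Theorem \ref{thm:entropy}. For $R>0$ let $f=c_R\sum_xa_xf_{Rx\mathbf e_1}$, where $\mathbf e_1$ is the first basis vector and $c_R>0$ normalizes $f$. We have $\cW f_b(\xi)=e(-b\cdot\xi)$ and $\int f_bf_{b'}dm=e^{-\pi|b-b'|^2/2}$. Hence $|\cW f(\xi)|=c_R|\hat a(R\xi_1)|$, and as $R\to\infty$,
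$$c_R\to1,\qquad\cE(f)\to\int_\T|\hat a|^2\log|\hat a|^2<\varep,\qquad\sup_b\int ff_b\,dm\to\max_xa_x\le\varep.$$
A translation of $fg$ centers $f$ and changes none of these quantities. Let $\varep\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Necessity is clear, because $f_ag=g(\cdot-a)$. Conversely, translate $h_k=f_kg$ so that $h_k^2dx$ is tight. By Pinsker's inequality $|\hat h_k|^2\to g^2$ in $L^1$, so $|\hat h_k|^2d\xi$ is tight too, and $\{h_k\}$ is precompact in $L^2$ \cite{Pego}.

Any limit $h$ satisfies $h\ge0$ and $|\hat h|=g$. Thus $h*h(-\cdot)=g*g$, and Tonelli's theorem gives $\int h=\int g$. By Cram\'er's theorem $h$ is Gaussian, hence a translate of $g$. For centered measures with bounded second moments no translation is needed, and the limit is centered.
\end{proof}

The remaining proofs rest on the following packing lemma.

\begin{lemma}\label{lem:pack}
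Let $J=-J\subset\Z^R\setminus\{0\}$ be finite with $|J|\ge4$, and suppose that proportional elements of $J$ are equal or opposite. Let $v_j=v_{-j}>0$ have sum $1$, let $b\in\Z^R$ satisfy $t_j:=j\cdot b\ne0$ on $J$, and let $\varep>0$. Then there are
\begin{itemize}
\item an odd squarefree $D$ whose prime factors exceed $\max|t_j|$,
\item an integer $Q\ge2\max|t_j|$, and vectors $\alpha,\beta_1,\dots,\beta_I\in\Z^R$,
\end{itemize}
such that, with $p_j=\gcd(j\cdot\alpha,D)$, the intervals
\begin{equation}\label{intervals}
\frac{up_j}D+\frac{j\cdot\beta_i+[0,t_j]}Q,\qquad j\in J,\quad1\le i\le I,\quad0\le u<D/p_j,
\end{equation}
have disjoint interiors in $\T$. Moreover, the union $E_j$ of those with a given $j$ has measure
$$|E_j|=\frac{ID|t_j|}{p_jQ}\in\big[(1-\varep)v_j,(1+\varep)v_j\big].$$
\end{lemma}

\begin{proof}
Let $J_+$ contain one element of each pair $\pm j$. By the prime number theorem we can choose arbitrarily large distinct primes $p_j$, $j\in J_+$, whose ratios are as close as we like to those of the numbers $|t_j|/v_j$. Put $p_{-j}=p_j$ and $\pi_j=\lambda|t_j|/p_j$, where $\lambda$ is chosen so that $\sum_J\pi_j=1$. Fix the primes so that $|\pi_j/v_j-1|<\varep/3$, $p_j>|J|+\max|t_i|$, and nonproportional elements of $J$ stay independent modulo each of them.

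Let $D=\prod_{J_+}p_j$. Modulo $p_j$, the hyperplane $j^\perp$ is not covered by its intersections with the hyperplanes $j'^\perp$, $j'\ne\pm j$. The Chinese remainder theorem therefore gives $\alpha$ with $\gcd(j\cdot\alpha,D)=p_j$ for all $j$. Fix a large integer $H$, let $\ell\to\infty$ through the primes, and put $Q=D\ell$. Implied constants may depend on everything except $\ell$.

\emph{Random frames.} Split $\{1,\dots,(\ell-1)/2\}$ into consecutive blocks of length $H$, the last possibly shorter, and call them frames. Independently for each frame, choose a type $j\in J$ with probability $\pi_j$ and then a uniform residue class modulo $|t_j|$. For each $c$ in the frame and in that class, put $c$ in a set $B_j\subset\Z/\ell$ and $-c$ in $B_{-j}$. Every $c\ne0$ belongs to $B_j$ with probability $\rho_j=\lambda/p_j$.

Let $\Gamma$ be the image of $\Z^R$ under $\beta\mapsto(j\cdot\beta\bmod\ell p_j)_{j\in J_+}$. Define a hypergraph whose vertices are the pairs $(j,c)$ with $j\in J_+$, $c\in\Z/\ell p_j$ and $c\bmod\ell\in B_j$. Its edges are the sets $\{(j,\gamma_j):j\in J_+\}$, $\gamma\in\Gamma$, that consist of vertices.

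\emph{Degrees.} Let $\gamma$ be uniform on $\Gamma$. Each $\gamma_j$ is uniform, and given $\gamma_j=c$, every other $\gamma_{j'}$ is uniform modulo $\ell$. So all codegrees are $O(|\Gamma|/\ell^2)$. The degree of a vertex $(j,c)$ is $|\Gamma|X_{j,c}/(\ell p_j)$, where
$$X_{j,c}=\Pr_\gamma\big(\gamma_{j'}\bmod\ell\in B_{j'}\text{ for all }j'\ne j\ \big|\ \gamma_j=c\big).$$
For distinct $j',j''\ne j$, the residue $\gamma_{j'}\pm\gamma_{j''}$ modulo $\ell$ is conditionally uniform, unless $j'\pm j''$ is proportional to $j$. In that case it is a fixed nonzero multiple of $c$. Hence, for all but $O(1)$ values of $c$, the residues $\gamma_{j'}$, $j'\ne j$, lie up to sign in distinct frames with conditional probability $1-O(1/\ell)$. For these $c$,
$$\bE X_{j,c}=\prod_{j'\ne j}\rho_{j'}+O(1/\ell).$$

Resampling one frame changes $X_{j,c}$ and $|B_j|/\ell$ by $O(1/\ell)$. By the bounded differences inequality there is a choice of frames for which all these $O(\ell)$ quantities are within $\ell^{-1/4}$ of their means. Delete the $O(1)$ exceptional vertices. There remain $(1+o(1))\lambda\ell$ vertices of each type, all of degree $(1+o(1))\Delta$, where
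$$\Delta=\frac{|\Gamma|}{\lambda\ell}\prod_{J_+}\rho_j,$$
and the codegrees are $o(\Delta)$. Pippenger's theorem gives $(1+o(1))\lambda\ell$ disjoint edges.

\emph{The intervals.} Discard every edge with a vertex whose residue modulo $\ell$ is, up to sign, within $\max|t_j|$ of an end of its frame. This removes at most $C'\ell/H$ edges, with $C'$ independent of $H$. For $H$ and then $\ell$ large, the number $I$ of remaining edges satisfies $|I/(\lambda\ell)-1|<\varep/3$. Let $\beta_1,\dots,\beta_I$ represent them.

Multiplied by $Q$, the intervals \eqref{intervals} become intervals $c+[0,t_j]$ in $\R/Q\Z$ with $c\equiv j\cdot\beta_i\pmod{\ell p_j}$. The pairs $(j,c)$ that occur are distinct. Modulo $\ell$, each interval lies within a frame or the negative of a frame. If two of them overlap modulo $\ell$, they therefore have the same $j$, and their points $c$ agree modulo $\ell$. They then differ by a nonzero multiple of $\ell$ in $\R/Q\Z$, and so are disjoint. Finally, $|E_j|=I\pi_j/(\lambda\ell)$.
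\end{proof}

For Theorem \ref{thm:entropy} we first build a nonnegative function that is nearly flat on a finite cyclic group and depends on an additional circle variable.

\begin{lemma}\label{lem:seed}
For every $\varep>0$ there are an odd integer $K>1$ and constants $C_0\ge1$, $\delta\in(0,1)$ with the following property. Let $q$ be a large power of $K$ and let $\Lambda=q^{-1}\Z/\Z$. Call a prime \emph{small} if it is at most $q^{1-\delta}$ and does not divide $K$. Then there is a function
$$k(\theta,x)=\sum_{h\in\cH}c_he(t_h\theta+\lambda_hx)\ge0\qquad\text{on }\T\times\Z,$$
with distinct pairs $(t_h,\lambda_h)\in\Z\times\Lambda$, $|t_h|\le C_0q$ and $\sum|c_h|^2\le1+\varep$, such that the following hold. For $t_h\ne0$ write $t_h=g_hr_h$, where $|g_h|$ is a product of small primes and $r_h>0$ has no small prime factor.
\begin{enumerate}
\item There is exactly one index $h_0$ with $t_{h_0}=0$, and $|c_{h_0}|^2\le C_0/q$.
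\item We have $q\sum|c_h|^2|c_{h'}|^2/r_h\le4$, where the sum is over $h,h'\ne h_0$ with $\lambda_h=\lambda_{h'}$ and $r_h=r_{h'}$.
\item There is $\cH_*\subset\cH\setminus\{h_0\}$ with $|\cH_*|\ge(1-\varep)q$ on which the $\lambda_h$ are distinct, $r_h=1$, and $\big|q|c_h|^2-1\big|\le\varep$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varep_1$ be a small absolute multiple of $\min(\varep,1)$. Consider the Riesz product
$$k_0(\theta)=(2/3)^{R/2}\prod_{l=1}^R(1+\cos2\pi\theta_l)=\sum_{j\in\{0,\pm1\}^R}\kappa_je(j\cdot\theta).$$
Here $\sum\kappa_j^2=1$, and we take $R\ge2$ so large that $\kappa_0^2=(2/3)^R\le\varep_1$. Apply Lemma \ref{lem:pack} with accuracy $\varep_1$ to
$$J=\{0,\pm1\}^R\setminus\{0\},\qquad v_j=\frac{\kappa_j^2}{1-\kappa_0^2},\qquad b=(1,3,\dots,3^{R-1}).$$
The $t_j$ are distinct. Put $t_0=0$ and $p_0=D$.

For $\tau=(i-1)L_0+\tau'$ with $1\le i\le I$ and real $0\le\tau'<L_0$, set
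$$F(\theta,\tau,x)=(IL_0)^{-1/2}\,k_0\Big(\theta b+\frac{\alpha x^2}D+\frac{\beta_i\tau'}Q+\frac{b\tau'^2}{2QL_0}\Big),$$
and set $F=0$ for all other $\tau\in\R$. By \eqref{gauss1},
$$F=\sum_{j,u}e(t_j\theta+up_jx/D)F_{j,u}(\tau),\qquad\sum_{j,u}\norm{F_{j,u}}_{L^2(\R)}^2=1.$$
Let $\Omega_j=\bigcup_i(j\cdot\beta_i+[0,t_j])/Q\subset\R$. For $j\ne0$, Lemma \ref{lem:chirp} and \eqref{disjoint} show that, as $L_0\to\infty$,
$$|\hat F_{j,u}|\to\kappa_j|E_j|^{-1/2}1_{\Omega_j}$$
boundedly and in $L^2(\R)$. The constant here is $1+O(\varep_1)$.

Choose $B$ with all $\Omega_j\subset[-\varep_1B,\varep_1B]$, and let $\Psi_{j,u}(\sigma)=(1-|\sigma|/B)_+\hat F_{j,u}(\sigma)$. This amounts to convolving $F$ in $\tau$ with a Fej\'er kernel, which preserves nonnegativity. Define continuous functions on $\T$ by
$$W(\lambda)=\sum_{j\ne0,\,u}\ \sum_{\nu\in\Z}|\Psi_{j,u}(\lambda-up_j/D+\nu)|^2,\qquad W_0(\lambda)=\sum_{\nu\in\Z}|\Psi_{0,0}(\lambda+\nu)|^2.$$
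Since the intervals \eqref{intervals} have disjoint interiors, we can fix $L_0$ so large that $\int W^2\le2$ and, for $j\ne0$, $|\Psi_{j,u}|=1+O(\varep_1)$ on an open set $\Omega_{j,u}\subset\Omega_j$ of measure at least $(1-\varep_1)|\Omega_j|$. Then choose a prime $p_*>2\max|t_j|+\int W_0^2$ and put $K=Dp_*$.

Periodize the convolved function in $\tau$ with period $q$, multiply by $q^{1/2}$, and substitute $\tau=x+Kq\theta$. By Poisson summation the result is
$$k(\theta,x)=\sum_{j,u}\sum_{|s|\le Bq}q^{-1/2}\Psi_{j,u}(s/q)\,e\Big((t_j+Ks)\theta+\Big(\frac{up_j}D+\frac sq\Big)x\Big)\ge0.$$
This defines $c_h,t_h,\lambda_h$ for $h=(j,u,s)$. Note that $t_h$ determines $(j,s)$, and that $\lambda_h$ then determines $u$. Property (i) is clear, and the bound on $\sum|c_h|^2$ follows by Riemann sums.

If $j\ne0$, then $t_h$ is coprime to $K$. If $j=0$ and $s\ne0$, then $p_*$ divides $r_h$. So the sum in (ii) is at most
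$$\frac1q\sum_{\lambda\in\Lambda}\Big(W(\lambda)^2+\frac{W_0(\lambda)^2}{p_*}\Big)\le3+o(1).$$

For (iii), the indices with $j\ne0$ and $s/q\in\Omega_{j,u}$ have distinct $\lambda_h$, satisfy $q|c_h|^2=1+O(\varep_1)$, and number at least $(1-C\varep_1)q$. If such an index has $r_h>1$, then $t_j+Ks$ has a prime factor $p\in(q^{1-\delta},C_0q]$. By Mertens' theorem the number of these indices is at most
$$|J|D\sum_{q^{1-\delta}<p\le C_0q}\Big(\frac{2Bq}p+1\Big)=\Big(2|J|DB\log\frac1{1-\delta}+o(1)\Big)q.$$
This is less than $\varep_1q$ if $\delta$ is small, and we discard them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Apply Lemma \ref{lem:seed} with $\varep<1/10$ and let $q\to\infty$. Put
$$N=\prod_{p\text{ small}}p^{\lceil\log^2q\rceil},\qquad M_0=qN^3,\qquad M=NM_0,\qquad L=\lceil\exp(q^{1-\delta/2})\rceil,$$
and let $\cD$ be the set of positive and negative divisors of $N$. The integer $N$ is coprime to $q$ and eventually exceeds every power of $q$, while $\log M=o(\log L)$. Each $g_h$ has $O(\log q)$ prime factors counted with multiplicity. Hence $2g_h$ divides $N$, and uniformly in $h$,
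\begin{equation}\label{folner}
|\cD\cap g_h\cD|=(1-o(1))|\cD\cup g_h\cD|.
\end{equation}

\emph{Step 1: a random set.} Divide $\T$ into $M_0$ equal cells. The group $\Lambda$ permutes the cells freely. Order its orbits uniformly at random, and independently mark one uniformly chosen cell in each orbit. For $z\in\T$, let $d(z)$ be the $d\in\cD$ for which $dz$ lies in the highest orbit, taking the least such $d$ in case of a tie. Define
$$U=\{z\in\T:d(z)z\text{ lies in a marked cell}\}.$$
Up to finitely many points, $U$ is a union of intervals $[y,y+1]/M$ with integers $0\le y<M$. Conditionally on the order,
\begin{equation}\label{marks}
\begin{gathered}
\Pr(z\in U)=1/q,\\
\Pr(z,z'\in U)\le1/q^2\quad\text{unless $d(z)z$ and $d(z')z'$ lie in the same cell.}
\end{gathered}
\end{equation}

We also need a deterministic exceptional set. Let $X$ consist of those $\xi\in\T$ with $\norm{\nu\xi+\lambda}\le(C_0q)^2/M_0$ for some $\lambda\in\Lambda$ and some nonzero integer of the form
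$$\nu=r'dN/g-rd'N/g'.$$
Here $d,d'\in\cD$, and each of $(g,r)$ and $(g',r')$ is either $(1,1)$ or one of the pairs $(g_h,r_h)$. Since $|\cD|\le2N$, we have $|X|\le q^{O(1)}/N$.

\emph{Step 2: the polynomial.} For integers $0\le y<M$ put
$$\varphi_y(x)=\frac{x^2}{2N}+\frac{yx}{NM}+\frac{x^2}{2NML},\qquad B_y(\xi)=\frac1{\sqrt L}\sum_{0\le x<L}k(\varphi_y(x),x)e(-x\xi).$$
The coefficients of $B_y$ are nonnegative. For $h\ne h_0$, apply \eqref{gauss2} with $D=N/|g_h|$, and then Lemma \ref{lem:chirp} with $\tau=t_h/(NM)$. This gives
\begin{equation}\label{block}
B_y=\sum_{h\ne h_0}c_hG_{h,y}+Z_y,\qquad|G_{h,y}|^2=\frac M{r_h}1_{E_{h,y}},
\end{equation}
where
$$E_{h,y}=\Big\{\xi:\ \frac N{g_h}(\xi-\lambda_h)=r_hz\ \text{ in }\T\text{ for some }z\in\frac{[y,y+1]}M\Big\}$$
and, by (i),
$$\norm{Z_y}_2\le|c_{h_0}|+M^{O(1)}L^{-1/8}\le2\sqrt{C_0/q}.$$

Call $y$ admissible if the sets $E_{h,y}$, $h\ne h_0$, are pairwise disjoint. If $E_{h,y}$ meets $E_{h',y}$, then $(t_h-t_{h'})y/M$ is within $2C_0q/M$ of $N(\lambda_{h'}-\lambda_h)$ in $\T$. For distinct $h,h'$ this is impossible when $t_h=t_{h'}$, and otherwise it holds for $q^{O(1)}$ values of $y$. So only $q^{O(1)}$ values of $y$ are not admissible.

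Let $\cU$ be the set of admissible $y$ with $[y,y+1]/M$ essentially contained in $U$. Let $\zeta_y$ be independent and uniform on the unit circle, and put
$$P=\sqrt{q/M}\sum_{y\in\cU}\zeta_yB_y=S+Z,$$
where $S$ collects the terms $c_hG_{h,y}$ in \eqref{block} and $Z$ collects the $Z_y$. From now on $\xi$ is uniform on $\T$, and $\bE$ averages over $\xi$, $U$ and $\zeta$. Since $\bE|\cU|\le M/q$, for large $q$ we have
\begin{equation}\label{rest}
\bE|Z|^2\le4C_0/q,\qquad\sup|P|\le L.
\end{equation}

\emph{Step 3: a fourth moment bound.} Averaging over $\zeta$ and using admissibility gives $\bE_\zeta|S(\xi)|^4\le2V(\xi)^2$ almost everywhere, where
$$V(\xi)=\sum_{h\ne h_0}|c_h|^2\frac q{r_h}\,\#\Big\{z\in U:r_hz=\frac N{g_h}(\xi-\lambda_h)\Big\}\le2q.$$
Fix $\xi\notin X$, condition on the order, and expand $V(\xi)^2$ as a sum over pairs $(h,z),(h',z')$. By \eqref{marks}, the pairs for which $d(z)z$ and $d(z')z'$ lie in different cells contribute at most $(1+\varep)^2$ to the expectation.

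For any other pair, $d=d(z)$ and $d'=d(z')$ satisfy $\norm{dz-d'z'}\le1/M_0$. Multiplying by $r_hr_{h'}$ and using $\xi\notin X$, we get $d/t_h=d'/t_{h'}$. In particular $r_h=r_{h'}=:r$ and $d/g_h=d'/g_{h'}$. Multiplying by $r$ instead, we get
$$\Big\|\frac{dN}{g_h}(\lambda_h-\lambda_{h'})\Big\|\le\frac r{M_0}<\frac1q,$$
so $\lambda_h=\lambda_{h'}$. Given $(h,z)$ and $h'$, the integer $d'$ is determined and is coprime to $r$. The $r$ candidates for $d'z'$ are therefore $1/r$ apart, and at most one $z'$ qualifies. By (ii), these pairs contribute at most
$$\sum|c_h|^2|c_{h'}|^2\Big(\frac qr\Big)^2\cdot r\cdot\frac1q\le4.$$
Since $q^2|X|\to0$, we conclude that for large $q$
\begin{equation}\label{fourth}
\bE|S|^4\le12.
\end{equation}

\emph{Step 4: $|S|$ is usually close to $1$.} Write $S=S_*+S'$, where $S_*$ contains the terms with $h\in\cH_*$. By \eqref{marks} and (iii),
$$\bE|S'|^2\le\sum_{h\notin\cH_*}|c_h|^2\le3\varep.$$
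For $h\in\cH_*$ put $z_h=(N/t_h)(\xi-\lambda_h)$, which is uniform on $\T$. With probability $1-o(1)$, no $z_h$ lies in a nonadmissible interval. In that case the $h$-part of $S_*(\xi)$ has modulus $\sqrt q\,|c_h|$ if $z_h\in U$, and vanishes otherwise.

Let $d_*=d(N\xi)$, and let $\lambda_*$ be the unique element of $\Lambda$ for which $d_*N(\xi-\lambda_*)$ lies in a marked cell. Given $\xi$ and the order, $\lambda_*$ is uniform on $\Lambda$. Fix $\xi\notin X$ and $h\in\cH_*$. The points $\nu\xi$ with $\nu\in(N/t_h)\cD\cup N\cD$ lie in distinct orbits. By \eqref{folner}, the highest of them comes from $(N/t_h)\cD\cap N\cD$ with probability $1-o(1)$. When it does, $d(z_h)N/t_h=d_*N$, and so $z_h\in U$ if and only if $\lambda_h=\lambda_*$. For every other order, each of these two events has conditional probability $1/q$. The two events thus differ with probability $o(1/q)$.

Summing over $h\in\cH_*$, we see that exactly one $z_h$ lies in $U$ with probability at least $1-\varep-o(1)$. Therefore
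\begin{equation}\label{near}
\Pr\Big(\big||S_*|^2-1\big|>\varep\Big)\le\varep+o(1).
\end{equation}

\emph{Step 5: the entropy.} Let $\Theta(t)=t^2\log t^2-t^2+1$, so that $\Theta(t)\ge(t-1)^2$. For $A\ge2$, distinguish the cases $|S|\ge|P|/2$ and $|Z|\ge|P|/2$. Then \eqref{rest} and \eqref{fourth} give
$$\bE\big[\Theta(|P|)1_{|P|>A}\big]\le\frac CA\,\bE|S|^4+C\,\bE|Z|^2\log L\le\frac CA+CC_0q^{-\delta/2}.$$
By \eqref{near} and the bounds on $S'$ and $Z$, the variable $|P|$ tends to $1$ in probability as first $q\to\infty$ and then $\varep\to0$. Hence $\bE\,\Theta(|P|)$ can be made arbitrarily small. Fix a set $U$ for which the average over $\xi$ and $\zeta$ is small.

Finally, replace $\zeta_y$ by $e(-T^{y+1}\xi)$, where $T$ is a large integer. This gives a polynomial $\hat a$ with $a\ge0$. Its blocks have disjoint supports, so $\max a\le q^{O(1)}L^{-1/2}$. As $T\to\infty$, the point $(\xi,T\xi,\dots,T^M\xi)$ equidistributes in $\T^{M+1}$, and $\int\Theta(|\hat a|)d\xi$ converges to the average above. When this integral is small, $\norm a_2$ is close to $1$ and $\int|\hat a|^2\log|\hat a|^2$ is close to $0$. Dividing $a$ by $\norm a_2$ completes the proof.
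\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Write $G=\prod_{i=1}^s\Z/q_i$. Let $R=sr$ with $r$ large, and define $Y:\T^R\to G$ by
$$Y(\theta)_i=\sum_{l=1}^r\lfloor q_i\theta_{i,l}\rfloor\bmod q_i.$$
Let $\chi\ne1$ be the character with frequencies $(u_i)$. The function $\chi\circ Y$ is a product of the functions $e(u_i\lfloor q_i\theta_{i,l}\rfloor/q_i)$. The Fourier coefficients of such a factor are supported on $u_i+q_i\Z$, and if $u_i\not\equiv0$, direct integration shows that none of them vanishes there. In particular, the functions $\chi\circ Y$ have disjoint spectra.

The squared moduli of the Fourier coefficients of $\chi\circ Y$ form a product probability measure on $\Z^R$. Under this measure, with probability tending to $1$ as $r\to\infty$,
\begin{equation}\label{good}
j_{i,l}-j_{i,l'}=q_i\qquad\text{for some }i,l,l'.
\end{equation}
Given $\varep_1>0$, fix $r$ and finite sets $J_\chi=-J_{\bar\chi}$ of vectors satisfying \eqref{good}, on which the coefficients $c_j$ of $\chi\circ Y$ are nonzero and
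$$\sigma_\chi:=\sum_{j\in J_\chi}|c_j|^2\ge1-\varep_1^2.$$
We may assume that $J=\bigcup J_\chi$ has at least four elements. If $j,j'\in J$ and $j'=\kappa j$, then \eqref{good} gives $\kappa q_i=j'_{i,l}-j'_{i,l'}\in q_i\Z$. So $\kappa\in\Z$, and by symmetry $\kappa=\pm1$.

Apply Lemma \ref{lem:pack} with accuracy $\varep_1$, with $v_j=w_\chi|c_j|^2/\sigma_\chi$ for $j\in J_\chi$, and with any $b$ orthogonal to no element of $J$. For $L=\lfloor N/I\rfloor$ define
$$\theta_{(i-1)L+x}=\frac{\alpha x^2}D+\frac{\beta_ix}Q+\frac{bx^2}{2QL}\in\T^R,\qquad1\le i\le I,\quad0\le x<L,$$
and put $\theta_x=0$ for $IL\le x<N$. Let $F_j(\xi)=N^{-1/2}\sum_{x<N}e(j\cdot\theta_x-x\xi)$. By \eqref{gauss1}, Lemma \ref{lem:chirp} and \eqref{disjoint},
$$|F_j|\to|E_j|^{-1/2}1_{E_j}\quad\text{in }L^2(\T)\text{ as }N\to\infty.$$

Take $Y_x=Y(\theta_x+\omega)$ with $\omega\in\T^R$. By Parseval's identity,
$$\int_{\T^R}\Big\|P_\chi-\sum_{j\in J_\chi}c_je(j\cdot\omega)F_j\Big\|_2^2d\omega=1-\sigma_\chi\le\varep_1^2.$$
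So for some $\omega$ all these norms are at most $|G|^{1/2}\varep_1$. Since $|c_j|^2/|E_j|=(1+O(\varep_1))/w_\chi$, the assertion follows from \eqref{disjoint} for small $\varep_1$, with $U_\chi=\bigcup_{j\in J_\chi}E_j$. The uncovered set has measure at most $\varep_1$ and can be added to any $U_\chi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bourgain}]
Subtract $\frac kN1_{[0,N)}$ from $1_S$ and use Cauchy--Schwarz and the $L^1$ bound for the Dirichlet kernel. This gives
$$\norm{\widehat{1_S}}_1\le\sqrt{k(N-k)/N}+C\frac kN\log N,$$
and the last term is $o(\sqrt k)$.

For the lower bound we may assume that $k/N\to\delta\in[0,\frac12]$. Suppose first that $\delta>0$. Choose an odd prime $q$ and an interval $A\subset\Z/q$ of density $\rho$ close to $\delta$. Write $1_A=\rho+\sum_{\chi\ne1}A_\chi\chi$. No $A_\chi$ vanishes, so we may apply Theorem \ref{thm:transfer} with $w_\chi=|A_\chi|^2/(\rho(1-\rho))$. For $S=\{x<N:Y_x\in A\}$, \eqref{disjoint} shows that the modulus of
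$$N^{-1/2}\sum_{x<N}(1_S(x)-\rho)e(-x\theta)=\sum_{\chi\ne1}A_\chi P_\chi(\theta)$$
is within $\varep q$ of $\sqrt{\rho(1-\rho)}$ in $L^2$. Parseval's identity gives $(1-2\rho)(|S|/N-\rho)=O(\varep q)$, and $\rho\ne\frac12$. Thus, for small $\varep$ and large $N$, both $|S|/N-\rho$ and $N^{-1/2}\norm{\widehat{1_S}}_1-\sqrt{\rho(1-\rho)}$ are as small as we like.

Adding or removing $l$ points changes $\norm{\widehat{1_S}}_1$ by at most $\sqrt l$. So we may adjust $|S|$ to $k$ and let $\rho\to\delta$. If $\delta=0$, apply the case just proved in an interval of length $\lceil k/\delta'\rceil\le N$, and let $\delta'\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rankone}]
Let $q$ be a prime and $G=(\Z/q)^2$. Number the lines through the origin $0,\dots,q$. Let $s(y)$ be the number of the line through $y\ne0$, and put $s(0)=0$. This is the geometry behind Dillon's bent functions \cite{Dillon}.

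For $\eta\in\T$ expand $e(-s(y)\eta)=\sum_\chi A_\chi(\eta)\chi(y)$. A nontrivial $\chi$ is constant on exactly one of the lines, say number $b(\chi)$, and
$$A_\chi(\eta)=\frac{e(-b(\chi)\eta)}q-\frac1{q^2}\sum_{b=1}^qe(-b\eta),\qquad A_1(\eta)=\frac1{q^2}+\frac{q-1}{q^2}\sum_{b=0}^qe(-b\eta).$$
If $\norm\eta\ge q^{-1/2}$, then $q|A_\chi(\eta)|=1+O(q^{-1/2})$ for $\chi\ne1$, and $|A_1(\eta)|\le q^{-1/2}$.

Apply Theorem \ref{thm:transfer} with equal weights, $\varep=q^{-3}$ and any large $N\ge q$. Put $s_x=s(Y_x)$ for $0<x<N$, put $s_0=s_N=0$, and let
$$\Psi(\xi,\eta)=N^{-1/2}\sum_{x<N}e(-x\xi-s_x\eta).$$
Then $\Psi$ differs from $\sum_\chi A_\chi(\eta)P_\chi(\xi)$ by at most $2N^{-1/2}$, where the trivial character is included and its polynomial has $L^2$ norm $1$. Decompose $P_\chi=P_\chi^\flat+r_\chi$ for $\chi\ne1$, as before \eqref{disjoint}. This gives a function $\Delta$ of $\xi$ alone such that
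\begin{equation}\label{graph}
\big||\Psi(\xi,\eta)|-1\big|\le\Delta(\xi)\quad\text{whenever }\norm\eta\ge q^{-1/2},\qquad\norm\Delta_2\le Cq^{-1/2}.
\end{equation}

Carry this out for primes $q_k\ge4^k$, with lengths $N_k\ge2^{k+1}q_{k+1}$, obtaining $s^{(k)}_x$, $\Psi_k$ and $\Delta_k$. At stage $k$ of the rank one construction use $N_k$ columns, and put $q_k+s^{(k)}_{x+1}-s^{(k)}_x\ge0$ spacers on column $x$. With $H_k=h_k+q_k$ we get
$$n_k(x)=xH_k+s_x^{(k)},\qquad h_{k+1}=N_kH_k,\qquad P_k(\theta)=\Psi_k(H_k\theta,\theta).$$
Stage $k$ multiplies the total measure by $1+q_k/h_k$, which is at most $1+2^{-k}$ for $k\ge1$. The measure is therefore finite, and we normalize it.

Fix $i$ and let $R_k=\prod_{i\le l<k}P_l$. The function $|R_k|^2$ has mean $1$ and frequencies in $(-h_k,h_k)$, while $\Delta_k(H_k\theta)^2$ has frequencies in $H_k\Z$. So \eqref{graph} gives
$$\int_{\norm\theta\ge q_k^{-1/2}}\big(|R_{k+1}|-|R_k|\big)^2d\theta\le\int_\T|R_k(\theta)|^2\Delta_k(H_k\theta)^2d\theta=\norm{\Delta_k}_2^2\le C4^{-k}.$$
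Thus $|R_k|$ converges in $L^2$ on compact subsets of $\T\setminus\{0\}$, and $\sigma_i$ has density $\prod_{l\ge i}|P_l|^2$ on $\T\setminus\{0\}$. By \eqref{graph} again, $\sum_k\big||P_k|-1\big|<\infty$ almost everywhere, so this density is positive almost everywhere.

Away from $0$, the maximal spectral type is therefore equivalent to Lebesgue measure. The spectrum is simple, so the atom at $0$ corresponds exactly to the constants.
\end{proof}

\appendix
\section{Singer sets}

Let $S\subset\{0,\dots,N-1\}$ be a perfect difference set modulo $N=q^2+q+1$. Put $\rho=(q+1)/N$ and $a=(q+1)^{-1/2}(1_S-\rho1_{[0,N)})$. As $q\to\infty$, the polynomial $\hat a$ differs from $|S|^{-1/2}\widehat{1_S}$ by $o(1)$ in $L^2$. Since $|\hat a(u/N)|\le1$ for all integers $u$, the Marcinkiewicz--Zygmund inequality \cite[Chapter X, \S7]{Zygmund} bounds $\norm{\hat a}_6$ uniformly. Flatness in $L^1$ would therefore imply $\norm{\hat a}_4\to1$.

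On the other hand, $|\widehat{1_S}(u/N)|=\sqrt q$ for $u\not\equiv0$, so $S$ meets each interval $I\subset[0,N)$ in $\rho|I|+O(\sqrt q\log q)$ points. Hence, uniformly in $0<d<N$,
$$(q+1)\sum_xa_xa_{x+d}=|S\cap(S-d)|-(1-d/N)+o(1).$$
The cardinality on the right is $0$ or $1$. It follows that
$$\liminf_{q\to\infty}\norm{\hat a}_4^4\ge1+2\int_0^1\min(t,1-t)^2dt=\frac76,$$
so these polynomials are not flat.

\end{document}
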